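# Uniform Learning from Samplings: Exact Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber showed that a class of languages may be learnable from each sampling separately although no single learner handles all coinitial samplings. We determine, for every set of infinite recursive samplings, whether separate explanatory learners can always be replaced by one. This is possible exactly when the set is finite and its members have the same $k$-th element for almost all $k$. Two samplings violating this condition defeat even noncomputable, behaviourally correct learners making finitely many errors. We also characterize the Turing-closed sets of samplings from which uniform learnability extends to all infinite samplings. Finally, we solve a problem of Jain and Kinber: learnability from all infinite recursive samplings does not imply learnability from all recursively enumerable ones.

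**Keywords:** Inductive inference, samplings, uniform learning.

## 1 Introduction

In Gold's model [Gol67], a learner reads an enumeration of a language and must converge to a grammar for it. Jain and Kinber [JK10] studied a teacher who shows only part of the language. The teacher lists the target $L$ in increasing order and retains the elements whose positions belong to a fixed set $A$, called a *sampling*. The final conjecture must contain the retained elements and be contained in $L$.

The first question of [JK10] is whether learners for individual samplings can be replaced by a uniform learner. Theorem 7 of that paper says that they cannot: some class is learnable from every sampling, but no computable learner succeeds, even in the behaviourally correct sense, on all the samplings $\{n,n+1,\ldots\}$. Its proof uses a different sampling against each learner. Theorem 10 of [JK10] needs only two samplings, but its class is shown to be learnable only from those two.

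We strengthen the former theorem and find its exact extent. Call two infinite samplings *aligned* if their $k$-th elements coincide for almost all $k$. Any two infinite recursive samplings that are not aligned suffice for the separation. The witness is an indexed family, and it defeats noncomputable learners that may make finitely many errors in every conjecture (Theorem 4). One family works for all pairs of coinitial samplings (Corollary 5).

Our main result, Theorem 6, concerns an arbitrary set $\mathcal A$ of infinite recursive samplings. Learnability from every sampling implies uniform explanatory learnability on $\mathcal A$ if and only if $\mathcal A$ is finite and aligned. The behaviourally correct boundary is different. For uniformly recursive $\mathcal A$ with recursive limit points, the condition is that the topological closure of $\mathcal A$ be aligned (Theorem 10).

The second question of [JK10] is whether learnability extends from a large set of samplings to a larger one. By their Theorem 16, the infinite recursively enumerable (r.e.) samplings do not suffice for all infinite samplings. We show that a Turing-closed set suffices exactly when it computes a branch of every recursive tree that has one (Theorem 11). Thus even the hyperarithmetical samplings do not suffice, while those recursive in Kleene's $\mathcal O$ do. The step from recursive to r.e. samplings was left open in [JK10]. We show that it fails (Theorem 14), although it is valid for uniform explanatory learning of recursive languages (Proposition 15).

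Learning from *all* infinite sublanguages was studied in [JK08], and Kleinberg and Wei [KW25] characterized it topologically, without computability constraints. Texts with missing data appear in [FJ89]. Those works fix the kind of data, whereas we compare sets of samplings. From [JK10] we borrow three devices: choosing one language against each learner, placing information at unsampled positions, and shifting positions by enumerating new elements. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

### 2.1 Notations

We follow [Rog67]. Intervals are intervals of $N=\{0,1,\ldots\}$. The $k$-th element of a set $S$, counting from $0$, is $p_S(k)$, and $k$ is its *position* in $S$. We write $S\subseteq^*S'$ if $S-S'$ is finite. The pairing function $\langle\cdot,\cdot\rangle$ increases in both arguments, and $\pi_1$ is its first projection. The system $\varphi$ is acceptable, and $W_e$ is the domain of $\varphi_e$. An *indexed family* is a uniformly recursive class of languages.

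INF is the collection of infinite subsets of $N$. Its recursive, r.e. and hyperarithmetical members form RECinf, REinf and HYPinf. We put $\mathrm{COINIT}=\{[n,\infty)\mid n\in N\}$. Trees consist of finite strings over $N$, and branches are infinite. The compact space $\mathcal P(N)$ has basic open sets
$$O(S,m)=\{Z\mid Z\cap[0,m)=S\},\qquad S\subseteq[0,m).$$

We use three groups of classical facts.

- **Category** [Oxt80]. Nonempty open subsets of $\mathcal P(N)$ are nonmeager. For every nonmeager $\mathcal G$, there is a basic open set $O$ such that $\mathcal G$ has nonmeager intersection with every nonempty open subset of $O$.
- **Pták's lemma** [Pta63]. Let $\mathcal F$ be a family of finite subsets of $N$, closed under subsets. Suppose no infinite set has all its finite subsets in $\mathcal F$. Then for each $\varepsilon>0$ some finitely supported probability distribution $\lambda$ on $N$ satisfies $\lambda(F)<\varepsilon$ for all $F\in\mathcal F$. By approximation, $\lambda$ can be taken rational.
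- **Kleene's theorems** [Rog67, Chapter 16]. Each $\Sigma^1_1$ class of sets is a recursive projection of the branches of a recursive tree. Every recursive tree with a branch has one recursive in $\mathcal O$. Some recursive tree has branches but no hyperarithmetical branch.

### 2.2 Preliminaries for Learning

A *text* for $X$ is an infinite sequence over $X\cup\{\#\}$ in which every element of $X$ occurs. The numbers in a finite sequence $\sigma$ form $\mathrm{content}(\sigma)$, also called the *data*. A *learner* maps finite sequences to grammars and is computable unless stated otherwise. By the usual delaying argument, it suffices to consider a recursive list $\mathbf M_0,\mathbf M_1,\ldots$ of total learners [OSW86].

When we say that a learner conjectures a set described by finite parameters, it computes a grammar from those parameters. Its grammars therefore converge whenever the parameters do.

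A sequence $\sigma$ with content in $X$ *stabilizes* $\mathbf M$ on $X$ if $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for every $\tau$ with content in $X$. Such a sequence exists whenever $\mathbf M$ converges on all texts for $X$ [BB75, Ful90].

## 3 Definitions for Learning from Samplings

All target languages are infinite and r.e. For an infinite set $L$ and a sampling $A\subseteq N$, the *sample* is $L[A]=\{p_L(i)\mid i\in A\}$.

**Definition 1** (following [JK10]). A learner $\mathbf I$-*learns* $L$ *from* $A$ if, on every text for $L[A]$, the following holds.

(a) For $\mathbf I=\mathbf{Ex}$: its conjectures converge to some $e$ with $L[A]\subseteq W_e\subseteq L$.

(b) For $\mathbf I=\mathbf{Bc}$: at almost all steps, its conjecture $e$ satisfies $L[A]\subseteq W_e\subseteq L$.

(c) For $\mathbf I=\mathbf{Bc}^*$: at almost all steps, its conjecture $e$ satisfies $L[A]\subseteq^*W_e\subseteq^*L$.

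A class $\mathcal L$ is in $\mathbf{SublangI}_{\mathcal A}$ if, for each $A\in\mathcal A$, some learner $\mathbf I$-learns all members of $\mathcal L$ from $A$. It is in $\mathbf{UniSublangI}_{\mathcal A}$ if one learner serves all $A\in\mathcal A$.

Finite samplings are handled by conjecturing the data, so we omit them when proving membership in $\mathbf{SublangEx}_{\mathcal P(N)}$. A learner designed for $C$ can find $p_L(c)$ in the limit for any fixed $c\in C$: if $c$ has position $t$ in $C$, then $p_L(c)$ has position $t$ in the sample.

**Definition 2.** Samplings $A,B$ are *aligned* if both are infinite and $p_A(k)=p_B(k)$ for almost all $k$. A set of samplings is *aligned* if its members are infinite and pairwise aligned. The *closure* $\mathrm{cl}(\mathcal A)$ consists of all $B$ such that, for every $n$, some member of $\mathcal A$ agrees with $B$ below $n$.

## 4 Results

We start with a version of the argument behind Gold's theorem and Angluin's tell-tale condition [Gol67, Ang80].

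**Proposition 3.** *Let $L\in\mathcal L$, let $A\in\mathcal A$ be infinite, and put $X=L[A]$. Suppose that for every finite $D\subseteq X$ there are $L'\in\mathcal L$ and $B\in\mathcal A$ such that $D\subseteq L'[B]\subseteq X$ and $X-L'$ is infinite. Then no learner, computable or not, $\mathbf{Bc}^*$-learns $\mathcal L$ from all members of $\mathcal A$.*

*Proof.* Suppose $\mathbf M$ does. Given a finite sequence with content in $X$, append the least missing element of $X$, and choose $L',B$ for the resulting content. Continue along a text for $L'[B]$ until $\mathbf M$ outputs some $e$ with $W_e\subseteq^*L'$. Then $X-W_e$ is infinite. Repeating this step produces a text for $X$ on which $\mathbf M$ is wrong infinitely often. ∎

Three constructions will be used repeatedly.

*Tails.* A *system of tails* is a uniformly recursive sequence of pairwise disjoint infinite sets $R_n$ with $\min R_n\ge n$. One can be found effectively inside any infinite recursive set, with any prescribed recursive lower bounds on $\min R_n$. When the largest datum lies in $R_n$, the *tail learner* conjectures $R_n\cup F$, where $F$ consists of the data outside $R_n$. It $\mathbf{Ex}$-learns every finite extension of every $R_n$ from every infinite sampling.

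*Cuts.* Let $L$ be an infinite set of even numbers, and let $R$ be infinite with $\min R\ge p_L(n)$. Put
$$\mathrm{Cut}(L,B,n,R)=\{p_L(i)\mid i<n,\ i\in B\}\cup\{p_L(i)+1\mid i<n,\ i\notin B\}\cup R.$$
If $R\subseteq L[B]$, then
$$L[B\cap[0,n)]\subseteq\mathrm{Cut}(L,B,n,R)[B]\subseteq L[B].\tag{1}$$

*Padding.* For an increasing recursive $g$, let $u_{-1}=0$ and $u_i=u_{i-1}+2g(i)+2$, and put $U_g=\{u_i\mid i\in N\}$. Let $X=\{x_0<x_1<\cdots\}\subseteq U_g$ be finite or infinite. An infinite sampling $B=\{b_0<b_1<\cdots\}$ *fits* $X$ if $b_k\le g(i)$ whenever $x_k=u_i$. In that case, with $b_{-1}=-1$ and $t\in\{0,1\}$, put
$$\mathrm{Pad}_t(X,B)=X\cup\{x_k-2m+t\mid x_k\in X,\ 1\le m<b_k-b_{k-1}\}.$$
The numbers added for $x_k=u_i$ lie strictly between $u_{i-1}$ and $u_i$ and have parity $t$. In the padded set, $x_k$ has position $b_k$. Padding an initial segment of $X$ gives an initial segment of $\mathrm{Pad}_t(X,B)$.

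Our first separation applies in particular to $\mathcal A=\{A,B\}$.

**Theorem 4.** *Let $A,B\in\mathrm{RECinf}$ not be aligned. There is an indexed family $\mathcal L\in\mathbf{SublangEx}_{\mathcal P(N)}$ with the following property. If $A\in\mathcal A$ and $B\in\mathrm{cl}(\mathcal A)$, then no learner, computable or not, $\mathbf{Bc}^*$-learns $\mathcal L$ from all members of $\mathcal A$.*

*Proof.* Write $a_k=p_A(k)$ and $b_k=p_B(k)$. The set $E=\{a_k\mid a_k=b_k\}$ is recursive, and $A-E$ is infinite. Let $U=U_{p_B}$ and $x_k=u_{a_k}$. Since $b_k\le b_{a_k}$, the sampling $B$ fits $U[A]=\{x_0,x_1,\ldots\}$. Choose tails $R_n\subseteq U[A-E]$ with $\min R_n>x_n$. Let $\mathcal L$ consist of $U$ and the languages
$$L_n=\mathrm{Pad}_1(\{x_0,\ldots,x_n\},B)\cup R_n.$$
If $B'\in\mathcal A$ agrees with $B$ on $[0,b_n]$, then $\{x_0,\ldots,x_n\}\subseteq L_n[B']\subseteq U[A]$. Also $R_{n+1}\subseteq U[A]-L_n$. Hence Proposition 3 applies.

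It remains to learn $\mathcal L$ from an arbitrary infinite $C$. If $C\subseteq E$, then $U[C]$ misses every tail, whereas $L_n[C]$ meets $R_n$. So conjecture $U$ until an element of a tail appears, and then follow the tail learner.

Otherwise fix $c\in C-E$. For $n\ge c$ we have $p_{L_n}(c)\ne u_c$. Indeed, this element is odd if $c\notin B$, and it is $u_{a_k}$ with $a_k\ne c$ if $c=b_k$. The learner determines the element at position $c$ of the target in the limit. If it differs from $u_c$, the tail learner succeeds. If it equals $u_c$, the target is among $U,L_0,\ldots,L_{c-1}$. The learner then conjectures the intersection of those languages in this list that contain the data. ∎

**Corollary 5.** *There is an indexed family in $\mathbf{SublangEx}_{\mathcal P(N)}$ that no learner, computable or not, $\mathbf{Bc}^*$-learns from two distinct members of $\mathrm{COINIT}$.*

*Proof.* For $i<i'$, apply the construction to $[i,\infty)$ and $[i',\infty)$. Copy its languages by the increasing map $x\mapsto\langle\langle i,i'\rangle,x\rangle$, and take the union of the copied families. Proposition 3 applies to each copy. Here $E=\emptyset$, so for an infinite $C$ the same $c=\min C$ serves all pairs. The learner above is then effective in $i,i'$, which any datum reveals. ∎

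We now prove the main result. Its stage construction forces a mind change or an error, in the manner of Case and Smith [CS83].

**Theorem 6.** *For every $\mathcal A\subseteq\mathrm{RECinf}$,*
$$\mathbf{SublangEx}_{\mathcal P(N)}\subseteq\mathbf{UniSublangEx}_{\mathcal A}\iff\mathcal A\text{ is finite and aligned.}$$

*Proof.* Let $\mathcal A$ be nonempty, finite and aligned. For some $r$, deleting the $r$ least elements from any member of $\mathcal A$ leaves the same set $C$. Replace the $r$ least data by pauses, run a learner for $C$, and add these $r$ data to its conjecture. This learner serves all of $\mathcal A$.

If $\mathcal A$ is not aligned, the inclusion fails by Theorem 4. So suppose $\mathcal A$ is infinite and aligned. Fix $A=\{a_0<a_1<\cdots\}\in\mathcal A$ and an accumulation point $B^*$ of $\mathcal A$, which may be finite or nonrecursive. Let
$$E=\{a_k\mid p_{B^*}(k)\text{ exists and equals }a_k\}.$$

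*Choice of samplings.* For each $j$ there is a sampling $G_j$, aligned with $A$ and agreeing with $B^*$ below $j$, such that:

$(*)$ For every $n$, some $B\in\mathcal A$ agrees with $G_j$ below $n$ and has an element $b\ge n$ outside $E$.

If $A-E$ is infinite, take any $G_j\in\mathcal A$ agreeing with $B^*$ below $j$. It is a finite variant of $A$, so $B=G_j$ satisfies $(*)$. If $A-E$ is finite, then $B^*$ is aligned with $A$, and we take $G_j=B^*$. Choose $B\in\mathcal A-\{B^*\}$ agreeing with $B^*$ below $n$. A proper subset of $B^*$ cannot be aligned with $B^*$. So there is some $b\in B-B^*$, and it satisfies $(*)$.

Work in $U_{p_A}$, and give all numbers in $(u_{i-1},u_i]$ the *label* $\pi_1(i)$. Put
$$Z_\ell=\{u_{\langle\ell,2x\rangle}\mid x\in N\},\qquad Y_\ell=\{u_{\langle\ell,2x+1\rangle}\mid x\in N\}.$$
Choose $r_j$ with $p_{G_j}(k)=a_k$ for all $k\ge r_j$, and let $\ell_j=\langle j,r_j\rangle$. The $k$-th element of any subset of $Y_{\ell_j}\cup Z_{\ell_j}$ is some $u_i$ with $i\ge\max(k,r_j)$. Hence both $A$ and $G_j$ fit every such subset.

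*Construction.* The following procedure is effective in $\ell$. Let $\mathbf M=\mathbf M_{\pi_1(\ell)}$, and let $\sigma_0$ list the first $\ell+1$ elements of $Z_\ell$.

Stage $s$:

1. Let $z_s=\max(\mathrm{content}(\sigma_s))$. Search in parallel for
   - (i) a sequence $\tau$ of elements of $Y_\ell\cup Z_\ell$ above $z_s$ with $\mathbf M(\sigma_s\tau)\ne\mathbf M(\sigma_s)$;
   - (ii) an element of $Y_\ell\cap W_{\mathbf M(\sigma_s)}$ above $z_s$. If this search succeeds first, let $\tau$ be empty.
2. Choose $z\in Z_\ell$ above $z_s$ and all numbers just found. Let $\sigma_{s+1}$ be $\sigma_s\tau$ followed by the elements of $Z_\ell\cap(z_s,z]$. Go to stage $s+1$.

End stage $s$

The set $V_\ell=Z_\ell\cup\bigcup_s\mathrm{content}(\sigma_s)$ is r.e. uniformly in $\ell$, and each $\mathrm{content}(\sigma_s)$ is an initial segment of it. For $\ell=\ell_j$ we define a language $H_j$ on which $\mathbf M_j$ fails.

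*Type 0: every stage ends.* Let $H_j=\mathrm{Pad}_0(V_\ell,A)$. A grammar for it is computable from $\ell$, by padding the sets $\mathrm{content}(\sigma_s)$. The union of the $\sigma_s$ is a text for $H_j[A]=V_\ell$. Each stage gives a mind change on this text, or a conjecture containing an element of $Y_\ell$ that never enters $H_j$. So $\mathbf M_j$ fails from $A$.

*Type 1: stage $s$ never ends.* Let $P=\mathrm{Pad}_1(\mathrm{content}(\sigma_s),G_j)$ and $n=\mathrm{card}(P)$. Take $B,b$ from $(*)$. Since $Y_\ell$ and $Z_\ell$ alternate and $z_s\in Z_\ell$, there is $y\in Y_\ell$ above $z_s$ with exactly $b-n$ elements of $Z_\ell$ in $(z_s,y)$. Let
$$H_j=P\cup Z_\ell\cup\{y\}.$$
Then $P$ is an initial segment of $H_j$, and $y$ has position $b\notin E$. The sample $H_j[B]$ consists of $\mathrm{content}(\sigma_s)$ and infinitely many larger elements of $Y_\ell\cup Z_\ell$, including $y$. On $\sigma_s$ followed by those elements, $\mathbf M_j$ keeps a conjecture that omits $y$. So it fails from $B$.

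Thus $\mathcal L=\{H_j\mid j\in N\}\notin\mathbf{UniSublangEx}_{\mathcal A}$.

*Learning from an infinite $C$.* Any datum reveals $\ell=\ell_j$, and hence $j$. If $C\subseteq E$, conjecture $V_\ell$ together with the odd data. In type 0 this is correct because $C\subseteq A$. In type 1 it is correct because $V_\ell\subseteq H_j$, and $H_j-V_\ell$ consists of finitely many odd numbers and the unsampled element $y$.

Otherwise fix $c\in C-E$, and store grammars for the $H_j$ with $j\le c$. For $j>c$, compute the element $v$ at position $c$ of $\mathrm{Pad}_0(\mathrm{content}(\sigma_0),A)$. It exists because $c<j\le\ell$, and it is even. In type 0, $p_{H_j}(c)=v$. In type 1, recall that $G_j$ and $B^*$ agree below $j$.

- If $c\notin B^*$, then $p_{H_j}(c)$ is odd.
- If $c=p_{B^*}(k)$, then $p_{H_j}(c)$ is the $k$-th element of $\mathrm{content}(\sigma_0)$. Its position in $\mathrm{Pad}_0(\mathrm{content}(\sigma_0),A)$ is $a_k\ne c$.

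So $p_{H_j}(c)\ne v$ in type 1, and the learner finds the type in the limit. In type 0 it outputs the grammar computed from $\ell$. In type 1 it conjectures $Z_\ell$ together with the finitely many other data. ∎

**Remark 7.** Theorem 6 does not extend to limit-recursive samplings. Choose an infinite limit-recursive $B$ with $p_B(n)>\varphi_n(n)$ whenever the latter is defined. It is not aligned with $N$. Follow a learner for $B$ until some $n$ is found such that $\varphi_n(n)$ is defined and at least $n+1$ data are at most $\varphi_n(n)$. Then switch to a learner for $N$. The switch never occurs on $L[B]$. It always occurs on $L$, since $p_L$ has a total recursive upper bound. So the two learners can always be combined.

We turn to behaviourally correct learning, where some infinite sets of samplings do admit a uniform learner. In the next two propositions, $\mathrm{cl}(\mathcal A)$ is aligned and $A\in\mathcal A$ is fixed. For $B\in\mathcal A$, let $D_B$ be the finite set $\{k\mid p_B(k)\ne p_A(k)\}$.

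**Proposition 8.** *Let $F_0,F_1,\ldots$ be pairwise disjoint finite sets, and let $\varepsilon>0$. Some finitely supported rational probability distribution $\lambda$ satisfies $\lambda(\{t\mid F_t\cap D_B\ne\emptyset\})<\varepsilon$ for all $B\in\mathcal A$.*

*Proof.* Otherwise Pták's lemma gives $t_0<t_1<\cdots$ and $B_n\in\mathcal A$ such that $D_{B_n}$ meets each of $F_{t_0},\ldots,F_{t_n}$. A subsequence of the $B_n$ converges to some $B\in\mathrm{cl}(\mathcal A)$. As $B$ is infinite, $p_{B_n}$ converges pointwise to $p_B$ along this subsequence. So $p_B$ differs from $p_A$ somewhere in every $F_{t_i}$, contradicting alignment. ∎

The learner below searches for stabilizing sequences, as in [Ful90], and lets them vote. Weighted voting over hypotheses is a familiar device; see, for example, [BFS18].

**Proposition 9.** *If $\mathcal A$ is uniformly recursive and $\mathrm{cl}(\mathcal A)$ is aligned, then $\mathbf{SublangEx}_{\mathcal P(N)}\subseteq\mathbf{UniSublangBc}_{\mathcal A}$.*

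*Proof.* Let $\mathcal L\in\mathbf{SublangEx}_{\mathcal P(N)}$. For a total learner $\mathbf M$, put
$$\mathcal G_{\mathbf M}=\{Z\mid\mathbf M\ \mathbf{Ex}\text{-learns }\mathcal L\text{ from }A[Z]\}.$$
These countably many sets cover $\mathcal P(N)$. Apply the category facts successively inside $O(\emptyset,m)$ for increasing $m$. This gives learners $\mathbf M^t$ and pairwise disjoint finite sets $S_t\subseteq[0,m_t)$ such that $\mathcal G_{\mathbf M^t}$ is nonmeager in every nonempty open subset of $O(S_t,m_t)$. Apply Proposition 8 to the $S_t$ with $\varepsilon=1/5$, obtaining $\lambda$. Our learner stores $(\mathbf M^t,S_t,m_t)$ for the finitely many $t$ with $\lambda(t)>0$.

Let the sample be $X=L[B]$, with $L\in\mathcal L$ and $B\in\mathcal A$ unknown. Note that
$$Z\cap D_B=\emptyset\implies X[Z]=L[A[Z]].\tag{2}$$
A *certificate* is a tuple $(t,F,q,\sigma)$ such that $t$ is stored, $q\ge m_t$, $F\subseteq[m_t,q)$, $\mathrm{content}(\sigma)\subseteq X[S_t\cup F]$, and $\sigma$ stabilizes $\mathbf M^t$ on $X[S_t\cup F\cup[q,\infty)]$. Its *support* is $S_t\cup F$, and its *vote* is $W_{\mathbf M^t(\sigma)}$.

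*Claim 1. If the support misses $D_B$, the vote $W$ satisfies $X\subseteq^*W\subseteq L$.*

Let $k\ge q$ exceed all members of $D_B$. Choose $Z\in\mathcal G_{\mathbf M^t}\cap O(S_t\cup F\cup\{k\},k+1)$. Then $Z$ misses $D_B$, and $\sigma$ stabilizes $\mathbf M^t$ on $X[Z]$. By (2), $p_X(k)\in X[Z]\subseteq W\subseteq L$.

*Claim 2. If $t$ is stored and $S_t\cap D_B=\emptyset$, then for every $r$ there is a certificate $(t,F,q,\sigma)$ with $F\subseteq[r,\infty)$.*

We may assume that $r\ge m_t$ and that $r$ exceeds all members of $D_B$. By (2), for each $Z\in\mathcal G_{\mathbf M^t}\cap O(S_t,r)$ some sequence stabilizes $\mathbf M^t$ on $X[Z]$. One sequence $\sigma$ does so for nonmeagerly many $Z$. These $Z$ are dense in some $O(S_t\cup F,q)$ with $q\ge r$ and $F\subseteq[r,q)$. Increase $q$ so that $\mathrm{content}(\sigma)\subseteq X[[0,q)]$. Then $\mathrm{content}(\sigma)\subseteq X[S_t\cup F]$. By density, each finite subset of $X[S_t\cup F\cup[q,\infty)]$ lies in one of these sets $X[Z]$. So the tuple is a certificate.

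A *committee* is a finite list of certificates with nonnegative rational weights summing to $1$, such that, for every $B'\in\mathcal A$, the certificates whose supports meet $D_{B'}$ have total weight below $1/2$.

A committee exists. The indices $t$ with $S_t\cap D_B=\emptyset$ have $\lambda$-weight above $4/5$. Condition $\lambda$ on them. For each $B'$, the $S_t$ meeting $D_{B'}$ then have weight below $1/4$. For each remaining $t$, Claim 2 gives a sequence of certificates with pairwise disjoint sets $F$. Weight these by Proposition 8 with $\varepsilon=1/4$. The product weights define a committee.

A committee can also be found in the limit. At step $n$, test the first $n$ candidates using the current data in place of $X$, extensions of $\sigma$ by at most $n$ entries, and the first $n$ members of $\mathcal A$. The first $q$ elements of $X$ are eventually known, and every violation has a finite witness. So each committee eventually always passes, and each other candidate eventually always fails. The least passing candidate converges to a committee.

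Conjecture the data together with the r.e. set $V$ of numbers that belong to votes of total weight above $1/2$. For a committee, Claim 1 applies to more than half of the weight, so $X\subseteq^*V\subseteq L$. The finitely many elements of $X-V$ eventually appear in the data. ∎

**Theorem 10.** *Let $\mathcal A\subseteq\mathrm{INF}$ be nonempty and uniformly recursive, and let every member of $\mathrm{cl}(\mathcal A)$ be recursive. The following are equivalent.*

(a) $\mathrm{cl}(\mathcal A)$ *is aligned.*

(b) $\mathbf{SublangEx}_{\mathcal P(N)}\subseteq\mathbf{UniSublangBc}_{\mathcal A}$.

(c) $\mathbf{SublangEx}_{\mathcal P(N)}\subseteq\mathbf{UniSublangBc}^*_{\mathcal A}$.

*Proof.* Proposition 9 shows that (a) implies (b), which clearly implies (c). Suppose (a) fails, and fix $A\in\mathcal A$. Some $B\in\mathrm{cl}(\mathcal A)$ is not aligned with $A$. If $B$ is infinite, Theorem 4 refutes (c).

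For finite $B$ we adapt the proof of [JK10, Theorem 7]. Effectively find $B_j\in\mathcal A$ agreeing with $B$ below $j$. Let $U^j=\{2\langle j,x\rangle\mid x\in N\}$, and choose tails $R^j_n\subseteq U^j[B_j]$ above $p_{U^j}(n)$, uniformly in $j$. By (1) and Proposition 3, $\mathbf M_j$ fails to $\mathbf{Bc}^*$-learn from $B_j$ some language $H_j$ among $U^j$ and the sets $\mathrm{Cut}(U^j,B_j,n,R^j_n)$ with $n\ge j$. Hence $\{H_j\mid j\in N\}\notin\mathbf{UniSublangBc}^*_{\mathcal A}$.

Given an infinite $C$, fix $c\in C-B$. Any datum reveals $j$, and grammars for $j\le c$ can be stored. For $j>c$, the sample contains an odd number exactly when $H_j\ne U^j$. So conjecture $U^j$ until an odd number appears, and then follow the tail learner. This refutes (c). ∎

For example, let $\mathcal A$ consist of the sets $(2N-\{2i\})\cup\{2i+1\}$ for $i\in N$. Its closure adds only $2N$ and is aligned. So every class in $\mathbf{SublangEx}_{\mathcal P(N)}$ has a uniform $\mathbf{Bc}$-learner on $\mathcal A$, while by Theorem 6 some such class has no uniform $\mathbf{Ex}$-learner.

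Next we consider extending learnability to larger sets of samplings. Call $\mathcal A\subseteq\mathrm{INF}$ *Turing-closed* if it contains every infinite set recursive in one of its members.

**Theorem 11.** *For Turing-closed $\mathcal A$, the following are equivalent.*

(a) *Every recursive tree with a branch has a branch recursive in a member of $\mathcal A$.*

(b) $\mathbf{UniSublangEx}_{\mathcal A}=\mathbf{UniSublangEx}_{\mathrm{INF}}$.

(c) $\mathbf{UniSublangEx}_{\mathcal A}\subseteq\mathbf{SublangBc}^*_{\mathrm{INF}}$.

*If (a) fails, an indexed family refutes (c), even with noncomputable learners allowed on the right.*

*Proof.* Assume (a). For a learner $\mathbf M$ and an r.e. language $L$, the infinite samplings from which $\mathbf M$ fails to $\mathbf{Ex}$-learn $L$ form a $\Sigma^1_1$ class: failure means that there is a text with an arithmetical property. If this class is nonempty, then (a) and Kleene's representation give a member of it that is recursive in a member of $\mathcal A$, and hence lies in $\mathcal A$. This proves (b). Clearly (b) implies (c).

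Suppose the recursive tree $T$ has a branch $g$, but none recursive in a member of $\mathcal A$. Recursively assign to each $i$ a string $\gamma(i)$ of length at most $i$, using each string infinitely often. Call $\gamma(i)$ the *colour* of $2i$. Let $R_\tau$ be the set of even numbers of colour $\tau$, and let $\preceq$ be the prefix order. The indexed family $\mathcal L$ consists of $L=2N$ and
$$L_\tau=\mathrm{Cut}\bigl(L,\{i\mid\gamma(i)\preceq\tau\},|\tau|,R_\tau\bigr),\qquad\tau\in T.$$

Let $B=\{i\mid\gamma(i)\prec g\}$. If $\tau\prec g$ and $i<|\tau|$, then $i\in B$ exactly when $\gamma(i)\preceq\tau$. Hence $L_\tau=\mathrm{Cut}(L,B,|\tau|,R_\tau)$, with $R_\tau\subseteq L[B]$ and $L[B]-L_\tau$ infinite. By (1) and Proposition 3, no learner $\mathbf{Bc}^*$-learns $\mathcal L$ from $B$.

A uniform learner on $\mathcal A$ checks whether the colours seen form a nonempty chain in $T$ and whether, for the longest such colour $\tau$, all even data lie in $L_\tau$. If so, it conjectures $L\cap L_\tau$ together with the odd data. Otherwise it conjectures $L$.

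On an infinite sample of $L_\tau$, the longest colour is eventually $\tau$ and there are finitely many odd data, so the learner succeeds. Now consider $L[C]$ with $C\in\mathcal A$. Its colours cannot form an infinite chain in $T$, since $C$ would then compute a branch. If they do not form a chain in $T$, the learner converges to $L$. If they form a finite chain, it converges to $L$ or to some $L\cap L_\tau$ containing $L[C]$. ∎

Kleene's theorems now give the following strengthening of [JK10, Theorem 16], together with a limit on it.

**Corollary 12.** *The difference $\mathbf{UniSublangEx}_{\mathrm{HYPinf}}-\mathbf{SublangBc}^*_{\mathrm{INF}}$ contains an indexed family. Uniform $\mathbf{Ex}$-learnability from the infinite samplings recursive in $\mathcal O$ implies uniform $\mathbf{Ex}$-learnability from all infinite samplings.*

It remains to compare recursive and r.e. samplings. We first build a language whose positions behave differently under the two.

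**Proposition 13.** *There are an infinite r.e. set $L$ of even numbers, an infinite r.e. sampling $B$, and disjoint infinite recursive sets $H,Q\subseteq L$ such that:*

(a) *$H\subseteq L[B]$ and $Q\cap L[B]=\emptyset$;*

(b) *for every recursive $C$, either $L[C]$ meets $Q$ or $L[C]\cap H$ is finite.*

*Proof.* Let $z_{-1}=0$, $d_k=z_{k-1}+2k+3$ and $z_k=((k+1)^2+2)d_k$. For $r\le(k+1)^2$ put
$$J_{k,r}=[(r+1)d_k,\ (r+1)d_k+k+1]\subseteq[d_k,z_k).$$
These intervals are pairwise disjoint. The $k+1$ numbers immediately preceding $J_{k,r}$ belong to none of them.

Let $I_{k,s}$ be the set of $e\le k$ such that $\varphi_e(x)$ converges within $s$ steps for all $x<z_k$. Put $r(k,s)=\sum_{m\le k}\mathrm{card}(I_{m,s})\le(k+1)^2$. For each $e\in I_{k,s}$, exclude from $J_{k,r(k,s)}$ its least element $x$ with $\varphi_e(x)=1$, if there is one. At most $k+1$ of the $k+2$ elements are excluded. Let $w_{k,s}$ be the least remaining one.

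The sets $I_{m,s}$ grow with $s$. Therefore, while $r(k,s)$ is unchanged, so are all $w_{m,s}$ with $m\le k$. Hence $w_k=\lim_sw_{k,s}$ exists, and the r.e. set $B=\{w_{k,s}\mid k,s\in N\}$ has at most one element in each $J_{k,r}$. In particular, the $k+1$ numbers immediately preceding $w_k$ are outside $B$.

With $w_{-1,s}=-1$, put
$$n_{k,s}=w_{k,s}-w_{k-1,s}-(k+2).$$
Then $0\le n_{k,s}<z_k$. Moreover, $n_{k,s}$ is nondecreasing in $s$. It can change only when $r(k,s)$ increases, and then $w_{k,s}$ increases by at least $d_k-(k+1)>z_{k-1}$, while $w_{k-1,s}$ changes by at most $z_{k-1}$.

Divide the even numbers into consecutive blocks. Block $k$ consists of $z_k$ spare numbers, then $k+1$ members of $Q$, then one member $h_k$ of $H$. Let $L$ consist of $H$, $Q$ and the first $\lim_sn_{k,s}$ spare numbers of each block $k$. By monotonicity, $L$ is r.e. By induction, $h_k$ has position $w_k$ in $L$, and the members of $Q$ in its block occupy the preceding $k+1$ positions. This proves (a).

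For (b), let $\varphi_e$ be the characteristic function of $C$, and suppose $h_k\in L[C]$ for some $k\ge e$. Then $w_k\in C$, and by construction $w_k$ is not the least element of $C$ in its interval. So $C$ contains one of the preceding $k+1$ positions, and $L[C]$ meets $Q$. ∎

The next theorem answers the question of [JK10] in both its uniform and its non-uniform reading.

**Theorem 14.** $\mathbf{UniSublangEx}_{\mathrm{RECinf}}-\mathbf{SublangBc}^*_{\mathrm{REinf}}\ne\emptyset$.

*Proof.* Take $L,B,H,Q$ from Proposition 13. Choose tails $R_n\subseteq H$ with $\min R_n>p_H(n)\ge p_L(n)$. Let $\mathcal L$ consist of $L$ and the recursive languages $L_n=\mathrm{Cut}(L,B,n,R_n)$. By (1) and Proposition 3, no learner $\mathbf{Bc}^*$-learns $\mathcal L$ from $B$.

The uniform learner conjectures $L$ if it has seen an element of $Q$, or if the largest datum lies in no tail. Otherwise it follows the tail learner. No $L_n$ meets $Q$, so this succeeds on every infinite sample of $L_n$. On $L[C]$ with $C$ infinite and recursive, either an element of $Q$ appears or the largest datum eventually stays outside $H$. In both cases the learner converges to $L$. ∎

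The use of a nonrecursive language in this proof cannot be avoided.

**Proposition 15.** *Every class of recursive languages in $\mathbf{UniSublangEx}_{\mathrm{RECinf}}$ belongs to $\mathbf{UniSublangEx}_{\mathrm{REinf}}$.*

*Proof.* Let the total learner $\mathbf M$ witness the hypothesis. Let $L$ be in the class, $B\in\mathrm{REinf}$ and $X=L[B]$. Since $L$ is recursive, $X$ is r.e., and every infinite recursive subset of $X$ equals $L[C]$ for some $C\in\mathrm{RECinf}$.

Call $(\sigma,m)$ *good* if $\mathrm{content}(\sigma)\subseteq X$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for every finite sequence $\tau$ of elements of $X\cap[m,\infty)$. If no pair were good, we could effectively keep extending a sequence by elements of $X$ above its current maximum, forcing a mind change each time. The result would be a text for an infinite recursive subset of $X$ on which $\mathbf M$ diverges. So a good pair exists.

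Let $(\sigma,m)$ be good, and let $x\in X$ with $x\ge m$. Follow $\sigma$ by a listing of an infinite recursive subset of $X\cap[m,\infty)$ containing $x$. Success of $\mathbf M$ on this text gives $x\in W_{\mathbf M(\sigma)}\subseteq L$.

The least good pair can be found in the limit from any text for $X$, since the condition on $\mathrm{content}(\sigma)$ is settled in the limit and every mind change has a finite witness. Conjecturing $W_{\mathbf M(\sigma)}$ together with the data below $m$ gives the required learner. ∎

## 5 Conclusion

For explanatory learning, Theorem 6 settles for every set of infinite recursive samplings whether learnability from every sampling yields a uniform learner on that set. Theorem 11 settles the extension to all infinite samplings for Turing-closed sets, and Theorem 14 settles the step from recursive to r.e. samplings.

Our behaviourally correct classification is less complete. It leaves open certain infinite aligned sets of recursive samplings, each of which either is not uniformly recursive or has a nonrecursive limit point. We also do not know whether Theorem 6 extends to r.e. samplings; by Remark 7 it does not extend to limit-recursive ones. The variant of [JK10] in which the learner has an oracle for the sampling is not treated here.

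## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[BFS18] G. Barmpalias, N. Fang, and F. Stephan. Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566, 2018.

[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[FJ89] M. Fulk and S. Jain. Learning in the presence of inaccurate information. In *Proceedings of COLT*, 1989.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

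[JK08] S. Jain and E. Kinber. Learning and extending sublanguages. *Theoretical Computer Science*, 397:233–246, 2008.

[JK10] S. Jain and E. Kinber. Inductive inference of languages from samplings. In *Proceedings of ALT*, 2010. doi:10.1007/978-3-642-16108-7_27.

[KW25] J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

[OSW86] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn*. MIT Press, 1986.

[Oxt80] J. C. Oxtoby. *Measure and Category*. Second edition, Springer, 1980.

[Pta63] V. Pták. A combinatorial lemma on the existence of convex means and its application to weak compactness. *Proceedings of Symposia in Pure Mathematics*, 7:437–450, 1963.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
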